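# How balanced is the fused-ANOVA tree?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted $\ell_1$ fusion penalty turns $n$ real observations into a tree. Chiquet, Gutierrez and Rigaill proposed the weights $\exp(-\alpha\sqrt n\,|y_i-y_j|)$, partly because the resulting trees look balanced. We measure this balance for samples from a smooth density, such as a Gaussian mixture. For exponential weights of bandwidth $h$, we prove that a typical leaf has depth $\sqrt{nh}+nh^2$, up to logarithmic factors. For the original weights, the depth divided by $n^{1/4}$ converges in law to a positive limit, which we express through the convex minorants of a Gaussian process. These trees are therefore polynomially deep. Replacing $\sqrt n$ by $n/\log^2 n$ in the weights gives polylogarithmic depth, with the same algorithm and the same limiting path of solutions.

## 1 Introduction

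A hierarchy is easy to read when each observation is reached from the root in a few steps. It is hard to read when one large group absorbs many small ones in turn. Convex clustering with unit weights has this second behavior. As a remedy, Chiquet, Gutierrez and Rigaill (2017) introduced *fused-ANOVA*, whose weights decay exponentially with the distance between observations. They proved that its path of solutions is a tree and computed it in $\mathcal O(n\log n)$ operations. They also described the tree as balanced, on the evidence of examples.

This leaves two questions: *i)* how deep is the tree on a random sample, and *ii)* how should the weights be scaled to make it shallow? Consistency results do not answer them. Most ancestors of a leaf come from fusions with tiny clusters, which leave no trace in the population limit.

This paper answers both questions. Section 2 defines the problem and relates it to earlier work. Section 3 derives a lower bound on depths from the optimality conditions, and Section 4 gives the counting tool behind the upper bound. Section 5 states the two main theorems. Finally, Section 6 proposes weights that do give a shallow tree.

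## 2 A framework for measuring balance

Let $Y_1,\dots,Y_n$ be independent with density $\rho$ and distribution function $F$, and let $y_1<\dots<y_n$ be the ordered sample. We consider

$$\hat\beta(\lambda)=\arg\min_{\beta\in\mathbb R^n}\ \frac12\sum_i(y_i-\beta_i)^2+\lambda\sum_{i<j}w_{ij}|\beta_i-\beta_j|,\qquad w_{ij}=e^{-|y_i-y_j|/h}.\tag{1}$$

Fused-ANOVA with one observation per group is the case $h=1/(\alpha\sqrt n)$. We refer to $\lambda$ as time.

*Gap* $k$ lies between $y_k$ and $y_{k+1}$, and is *open* when $\hat\beta_k<\hat\beta_{k+1}$. It closes for good at a time $\lambda_k$, which creates a node $D_k$, the union of the two adjacent clusters. Simultaneous fusions are performed from left to right. For a block $D=\{p,\dots,q\}$ we write $\operatorname{diam}D=y_q-y_p$.

The depth $d(i)$ of leaf $i$ is the number of nodes $D_k$ that contain it. The classical measure of imbalance is the Sackin index

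$$S_n=\sum_i d(i)=\sum_k|D_k|.$$

The ratio $S_n/n$ is about $\log_2n$ for a perfectly balanced tree and about $n/2$ for a comb. We write $d_n$ for the depth of the leaf carrying $Y_1$. This is a uniformly chosen leaf, so $\mathbb Ed_n=\mathbb ES_n/n$.

**Links to existing works.** The closest study of tree shape is that of Radchenko and Mukherjee (2017), for unit weights. They prove that the sample tree converges to a population tree, and that the remaining splits in the bulk detach only $\mathcal O_P(\log n)$ points each. For non-unit weights, Chi and Steinerberger (2019) give conditions under which the path reproduces a prescribed tree. Dunlap and Mourrat (2022) study exponential weights with shrinking bandwidth at fixed normalized penalty, and obtain a total variation limit weighted by $\rho^2$. We know of no earlier estimate of depth for distance-decreasing weights.

With unit weights, (1) is a time change of the one-dimensional gravitational sticky gas, which is related to additive coalescence (Bertoin, 2002; Vysotsky, 2008). Formula (3) below and the use of memoryless spacings come from that literature. Our limit variable is analogous to the integrated fragment mass that describes depths in cut-trees (Bertoin and Miermont, 2013). The idea that late clusters are delimited by extreme values of a potential is due to Kida (1979).

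**Contributions.** We add the following to these works.

- We find the typical depth and the Sackin index, up to logarithms, for all bandwidths $n^{-1}\le h\le n^{-\varepsilon}$.
- For $h=n^{-\gamma}/\alpha$ with $1/3<\gamma<1$, which includes fused-ANOVA, we obtain the exact order of the depth and its limit law.
- We compute the degrees of freedom of (1), taking into account that the weights depend on the data.
- We give a bandwidth with polylogarithmic depth and an unchanged limiting path.

In short, for Gaussian mixtures and up to logarithms:

| bandwidth $h$ | $n^{-1/5}$ | $n^{-1/3}$ | $n^{-1/2}$ (fused-ANOVA) | $n^{-1}\log^2n$ |
|---|---|---|---|---|
| typical depth | $n^{3/5}$ | $n^{1/3}$ | $n^{1/4}$ | $1$ |

## 3 Optimality conditions and a lower bound on depths

Define the cut weights and the initial slopes by

$$W_k=\sum_{i\le k<j}w_{ij},\qquad v_i=W_i-W_{i-1}=\sum_{j>i}w_{ij}-\sum_{j<i}w_{ij},$$

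with $W_0=W_n=0$. Also set

$$Q(x)=\sum_je^{-|y_j-x|/h},\qquad V(x)=\sum_j\operatorname{sign}(y_j-x)\,e^{-|y_j-x|/h}.$$

Then $v_i=V(y_i)$. Between observations $V'=Q/h$, and exponential weights factorize across a gap. Hence, for $y_k<x<y_{k+1}$,

$$v_{k+1}-v_k=\frac1h\int_{y_k}^{y_{k+1}}Q-2,\qquad W_k=\frac{Q(x)^2-V(x)^2}{4}.\tag{2}$$

The factorization also gives $W_k\le Q(y_k)^2$ and $W_k\le Q(y_k)Q(y_{k+1})\,w_{k,k+1}$.

Let $\operatorname{iso}(z)$ be the projection of $z$ on nondecreasing vectors. We use the following standard facts (Robertson et al., 1988). Its entries are the slopes of the convex minorant of the partial sums of $z$, and the map is 1-Lipschitz in the sup norm. Its first entry is the smallest mean of an initial block of $z$, and its last entry is the largest mean of a final block. It follows that its jump at gap $k$ is

$$J_k=\Big(\min_{A,B}\,(\bar z_B-\bar z_A)\Big)_+,\tag{3}$$

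where $A$ ranges over blocks ending at $k$ and $B$ over blocks starting at $k+1$. When the minimum is nonnegative, the two sides of the gap can be fitted separately.

**Lemma 1.** $\hat\beta(\lambda)=\operatorname{iso}(y+\lambda v)$.

This reformulates the order preservation theorem of Chiquet et al. We include a short proof.

*Proof.* Take any $\beta$ and let $\beta^\uparrow=\operatorname{iso}(\beta)$. For $i$ in a level set $D$ of $\beta^\uparrow$, put $\pi_i=\sum_{j>\max D}w_{ij}-\sum_{j<\min D}w_{ij}$. On $D$, the sequence $\pi$ is nondecreasing, while $\beta-\beta^\uparrow$ has nonnegative partial sums and total zero. Keeping only the pairs in different level sets, we get

$$\sum_{i<j}w_{ij}|\beta_i-\beta_j|\ \ge\ -\sum_i\pi_i\beta_i\ \ge\ -\sum_i\pi_i\beta^\uparrow_i=\sum_{i<j}w_{ij}|\beta^\uparrow_i-\beta^\uparrow_j|.$$

Also $\|y-\beta^\uparrow\|\le\|y-\beta\|$, so the minimizer is nondecreasing. On such vectors the penalty equals $-\lambda\sum v_i\beta_i$, and we complete the square. ∎

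**Lemma 2.** *Let gap $j$ cut $D=\{p,\dots,q\}$ into a left block $A$ and a right block $B$. If $D$ is a node created at a time at most $\lambda$, then*

$$\operatorname{diam}D\le\lambda(v_p-v_q),\tag{4}$$

$$\bar y_B-\bar y_A\le\lambda\Big(\frac{W_j-W_{p-1}}{|A|}+\frac{W_j-W_q}{|B|}\Big).\tag{5}$$

*If instead gap $j$ is open at $\lambda$, then (5) fails for all $p\le j<q$. In particular $\lambda_j\le n(y_n-y_1)/w_{j,j+1}$.*

*Proof.* At the creation time, the restriction of $z=y+\lambda v$ to $D$ has a constant isotonic fit. Thus $z_p\ge z_q$ and $\bar z_A\ge\bar z_B$, which are (4) and (5). Their left sides are positive, so they persist as $\lambda$ grows. The second claim is (3), and the last is the case $p=1$, $q=n$. ∎

A leaf with a large initial slope must therefore be deep.

**Lemma 3.** *If $M>0$ bounds all the increments $v_{k+1}-v_k$ from above, then $M\,d(i)\ge|v_i|-|v_1|-|v_n|$.*

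*Proof.* The set $\{1,\dots,i-1\}$ is a disjoint union of at most $d(i)$ nodes or leaves, namely the left siblings met on the way from $i$ to the root. By (4), each satisfies $v_q\le v_p$. Hence $v_i-v_1\le M\,d(i)$. Symmetrically, $v_n-v_i\le M\,d(i)$. ∎

## 4 Degrees of freedom and the number of clusters

For an upper bound, we need to know that few gaps remain open at each time. If $D$ is the cluster of $i$ at time $\lambda$, set

$$a_i=\frac1{|D|}\Big(1+\frac\lambda h\sum_{j\notin D}w_{ij}\Big).$$

**Lemma 4.** *Almost everywhere, $\partial\hat\beta_i/\partial y_i=a_i$. Moreover, for all intervals $H$ and $H'$,*

$$\mathbb E\sum_ia_i\,\mathbf 1\{y_i\in H,\ \hat\beta_i\in H'\}\le n\,|H'|\,\sup_H\rho.$$

*Proof.* Fix $Y_2,\dots,Y_n$, and let $g(x)$ be the fitted value of the first observation when $Y_1=x$. The function $g$ is continuous, because the criterion is jointly continuous and strongly convex. By Lemma 1 it is Lipschitz between the other observations.

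On the set of $x$ that give a fixed ordered partition, $g$ equals $\bar y_D+\lambda\bar v_D$. Pairs inside $D$ cancel in $\bar v_D$, so the derivative is $a_i$ almost everywhere on that set. Thus $g$ is increasing, and $\int_H\rho\,g'\,\mathbf 1\{g\in H'\}\le|H'|\sup_H\rho$. Summing over the observations gives the claim. ∎

**Remark (On degrees of freedom).** For independent Gaussian errors with a common variance, Stein's (1981) lemma shows that $\sum_ia_i$ is an unbiased estimate of the degrees of freedom. With unit weights the estimate is the number of clusters (Tan and Witten, 2015), as in isotonic regression (Meyer and Woodroofe, 2000). Here each cluster also pays for the weight that leaves it. This additional term is what forces the number of clusters to be small.

## 5 Depth of the tree

**Asymptotic settings.** We assume throughout that $\rho$ is positive and $C^2$, that $\rho'\ne0$ almost everywhere, and that for some $C$

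$$\rho(x)\le Ce^{-|x|/C},\qquad|\rho'(x)|+|\rho''(x)|\le C(1+|x|)^C\rho(x).$$

Every finite Gaussian mixture qualifies.

**Theorem 1 (Order of the depth).** *Fix $\varepsilon>0$, let $n^{-1}\le h\le n^{-\varepsilon}$, and put $\omega=\sqrt{nh}+nh^2$. There is a constant $C$ such that $\mathbb Ed_n\le\omega\log^Cn$ for large $n$, and*

$$\mathbb P\big(\omega\log^{-C}n\le d_n\le\omega\log^Cn\big)\to1.$$

*The same holds with $S_n/n$ in place of $d_n$.*

The two terms of $\omega$ are the orders of the standard deviation and of the mean of an initial slope. The lower bound then comes from Lemma 3. For the upper bound, we multiply the number of gaps open at time $\lambda$ by the size of the clusters at time $2\lambda$. The proof is in Appendix A.2.

To remove the logarithms, let $\mathbb B$ be a two-sided Brownian motion and set

$$Z(u)=\int e^{-|u-u'|}\,d\mathbb B(u'),\qquad f_\theta(u)=\tfrac12\theta u^2+Z(u)\quad(\theta>0).$$

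The process $Z$ is stationary and $C^1$, with covariance $(1+|u|)e^{-|u|}$. Let $\mathcal K_\theta$ be the set where $f_\theta$ meets its convex minorant. Let $\ell(\theta)$ be the length of the component of $\mathbb R\setminus\mathcal K_\theta$ containing $0$, or zero if $0\in\mathcal K_\theta$. The function $\ell$ is finite and nonincreasing. Define

$$\Lambda=\frac12\int_0^\infty\ell(\theta)\,d\theta .$$

**Theorem 2 (Limit law).** *Almost surely $0<\Lambda<\infty$. If $h=n^{-\gamma}/\alpha$ with $\alpha>0$ and $1/3<\gamma<1$, then*

$$\Big(Y_1,\ \frac{d_n}{\sqrt{nh}}\Big)\ \to_d\ \big(Y,\ \sqrt{\rho(Y)}\,\Lambda\big),$$

*where $Y\sim\rho$ is independent of $\Lambda$. In particular, for fused-ANOVA,*

$$n^{-1/4}\,d_n\ \to_d\ \sqrt{\rho(Y)/\alpha}\ \Lambda .$$

The proof, in Appendix A.3, has two parts:

1. almost all ancestors of a leaf are created while its cluster has diameter of order $h$;
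2. during that period, the jumps of $\hat\beta$ are close to exponential variables of mean $2\lambda$, so the ancestors can be counted from the sum of the jumps that close.

**Remark (On the scope).** The law of $\Lambda$ does not depend on $\rho$, $\alpha$ or $\gamma$. For $\gamma\le1/3$ we obtain the order only up to logarithms. For the maximal depth, the theorems give only lower bounds. They do not affect the oracle property of Chiquet et al., which concerns a fixed number of prior groups.

## 6 Weights guaranteeing a shallow tree

Theorem 1 suggests a much smaller bandwidth. This does not change the limiting path.

**Proposition 1.** *Suppose that $h\to0$ and $nh/\log n\to\infty$. For $\xi>0$, let $\Psi_\xi$ be the convex minorant on $[0,1]$ of*

$$s\mapsto\int_0^sF^{-1}+\xi\,\rho(F^{-1}(s))^2 .$$

*Then $\hat\beta_{\lceil sn\rceil}\big(\xi/(nh^2)\big)\to\Psi_\xi'(s)$ in probability, at every $s\in(0,1)$ where the derivative exists.*

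*Proof.* We have $W_k=(\sum_{i\le k}w_{ik})(\sum_{j>k}w_{kj})$. Apply Bernstein's inequality conditionally on each observation, and take a union bound. Both factors are then $nh(\rho(y_k)+o_P(1))$, uniformly in $k$. The function $\rho\circ F^{-1}$ is continuous on $[0,1]$, and the empirical quantile function converges in $L^1$. So the partial sums of $(y+\lambda v)/n$ converge uniformly to the displayed function. Their convex minorants converge too, and hence so do their slopes. ∎

Consequently, the weights

$$w_{ij}=\exp\Big(-\frac{n}{\log^2n}\,|y_i-y_j|\Big)$$

give the same limiting path as fused-ANOVA, with polylogarithmic mean depth. They are still exponential, so the $\mathcal O(n\log n)$ algorithm of Chiquet et al. applies.

## References

J. Bertoin. Self-attracting Poisson clouds in an expanding universe. *Comm. Math. Phys.* 232, 2002.

J. Bertoin and G. Miermont. The cut-tree of large Galton–Watson trees and the Brownian CRT. *Ann. Appl. Probab.* 23, 2013.

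E. C. Chi and S. Steinerberger. Recovering trees with convex clustering. *SIAM J. Math. Data Sci.* 1, 2019.

J. Chiquet, P. Gutierrez and G. Rigaill. Fast tree inference with weighted fusion penalties. *J. Comput. Graph. Statist.* 26, 2017. arXiv:1407.5915.

A. Dunlap and J.-C. Mourrat. Local versions of sum-of-norms clustering. *SIAM J. Math. Data Sci.* 4, 2022.

S. Kida. Asymptotic properties of Burgers turbulence. *J. Fluid Mech.* 93, 1979.

J. Komlós, P. Major and G. Tusnády. An approximation of partial sums of independent RV's and the sample DF. I. *Z. Wahrsch. verw. Gebiete* 32, 1975.

M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28, 2000.

P. Radchenko and G. Mukherjee. Convex clustering via $\ell_1$ fusion penalization. *J. R. Stat. Soc. B* 79, 2017.

T. Robertson, F. T. Wright and R. L. Dykstra. *Order Restricted Statistical Inference.* Wiley, 1988.

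C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.

K. M. Tan and D. Witten. Statistical properties of convex clustering. *Electron. J. Stat.* 9, 2015.

V. Vysotsky. Clustering in a stochastic model of one-dimensional gas. *Ann. Appl. Probab.* 18, 2008.

## A Proofs

### A.1 Notation and a counting lemma

Put $m=nh$ and $L=\log^2n$, and take $n$ large. The letters $c$ and $C$ denote positive constants. We write $a\lesssim a'$ for $a\le a'\log^Cn$.

Partition $[-L,L]$ into *cells* of a common length $b\le1$ with $1/b\lesssim1$. By the bound on $\rho'/\rho$, we can choose $b$ so that each cell $I$ has a level $r$ with $r\le\rho\le2r$ within distance $b$ of $I$. There are $\lesssim1$ cells, and $hL=o(b)$. Let $I^\circ$ be the $b/2$-neighborhood of $I$.

Let $\mathcal G$ be the event that:

- **(G1)** all observations lie in $[-L,L]$;
- **(G2)** every interval $H$ contains between $\frac n2\int_H\rho-L$ and $2n\int_H\rho+L$ observations;
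- **(G3)** $\max_i|v_i|\le CL\omega$.

Then $\mathbb P(\mathcal G^c)\le n^{-2}$. Indeed, (G1) follows from the tail bound. For (G2), apply Chernoff's inequality to the intervals between quantiles of orders $j/n$. For (G3), note that given $Y_1$, the slope $V(Y_1)$ is a sum of independent terms bounded by $1$, with total mean $\mathcal O(nh^2)$ and total variance $\mathcal O(m)$. Bernstein's inequality applies.

On $\mathcal G$ we have the following facts. All fitted values lie in $[-L,L]$, since clipping to $[y_1,y_n]$ decreases the criterion. Counting the points within distance $hL$ gives

$$Q(x)\lesssim1+rm\qquad(x\in I^\circ).\tag{6}$$

For a block $D$ cut into $A$ and $B$,

$$|D|\le Cn\operatorname{diam}D+L,\qquad\text{and}\qquad\bar y_B-\bar y_A\ge c|D|/n\ \text{ if }|D|\ge8L.\tag{7}$$

For the second bound, an interval of length $|D|/(16n\|\rho\|_\infty)$ holds at most $|D|/4$ points. So half of the larger of $A$ and $B$ lies at least that far from the cut.

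**Lemma 5.** *Let $H$ and $H'$ be intervals. Suppose that $r\le\rho\le2r$ within distance $h$ of $H$, and that $rm\ge4L$. Among the clusters at time $\lambda$ with all their points in $H$ and fitted value in $H'$, let $N^-$ count those of diameter at most $h$, and $N^+$ the others. Then*

$$\mathbb E[N^-;\mathcal G]\le C\frac{|H'|}\lambda,\qquad\mathbb E[N^+;\mathcal G]\le C\sqrt{\frac{|H||H'|}{\lambda h}}.$$

*Proof.* By (G2), an interval of length $x\ge h$ in this neighborhood of $H$ holds between $nrx/4$ and $5nrx$ points. So if $i\in D$ is within distance $h$ of the right end of $D$, then $\sum_{j\notin D}w_{ij}\ge e^{-2}rm/4$. Such points make up a fraction at least $c\min(1,h/\operatorname{diam}D)$ of $D$. Therefore

$$\sum_{i\in D}a_i\ge c\lambda nr\min(1,h/\operatorname{diam}D).$$

Lemma 4 now bounds the expected sum of these minima by $C|H'|/\lambda$, which proves the first claim. For the second, sum over the long clusters:

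$$(N^+)^2\le\sum\operatorname{diam}D\cdot\sum\frac1{\operatorname{diam}D}\le|H|\sum\frac1{\operatorname{diam}D}.$$

Jensen's inequality concludes. ∎

If $H'$ contains the fitted values of all the points of $H$, then at most $1+N^-+N^+$ gaps with $y_k\in H$ are open.

### A.2 Theorem 1: order of the depth

#### A.2.1 Lower bound

Suppose that an observation $y$ in a cell of level $r$ borders an empty interval of length $g\le\infty$. By (G2), $nr\min(g,h)\le2L$. Then (6) gives $\min(1,g/h)\,Q(y)\lesssim1$.

Taking $g=\infty$ yields $|v_1|+|v_n|\lesssim1$. Taking $g=y_{k+1}-y_k$ and using (2) yields

$$v_{k+1}-v_k\le\min(1,g/h)\big(Q(y_k)+Q(y_{k+1})\big)\lesssim1.$$

Since $d_n\ge1$, Lemma 3 shows that $|V(Y_1)|\lesssim d_n$ on $\mathcal G$.

If $m\le\log n$, then $\omega\lesssim1$ and there is nothing to prove. Otherwise, condition on $Y_1=x$ with $\rho'(x)\ne0$. The sum $V(x)$ has mean $(2\rho'(x)+o(1))nh^2$ and variance $(\rho(x)+o(1))m$. Hence $\mathbb P(|V(x)|\le\omega/\log n)\to0$. This follows from the central limit theorem when $\omega\le\sqrt{m\log n}$, and from Chebyshev's inequality otherwise.

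This proves the lower bound for $d_n$. The expected fraction of leaves violating it tends to zero, which gives the bound for $S_n/n$.

#### A.2.2 Upper bound

It suffices to sum the next lemma over the cells, with $\lambda_0=0$, and to apply Markov's inequality.

**Lemma 6.** *For each cell $I$ of level $r$ and each $\lambda_0\ge0$,*

$$\mathbb E\Big[\frac1n\sum_{k:\ y_k\in I,\ \lambda_k>\lambda_0}|D_k|\ ;\ \mathcal G\Big]\lesssim1+\sqrt{rm}+\min(\omega,1/\lambda_0).$$

*Proof.* Nodes of size $\lesssim1$ contribute $\lesssim1$ in total. We thus discard those with $|D_k|<8L$. By (4), (G3) and (7), we may also discard those with $\lambda_k\le1/(n\omega)$. Divide the remaining times into ranges $(\lambda,2\lambda]$ with $\lambda\ge\max(\lambda_0,1/(n\omega))$. By Lemma 2,

$$\log\lambda_k\le\log(2Ln)+(y_{k+1}-y_k)/h.\tag{8}$$

*Dense cells: $rm\ge4L$.* Spacings are at most $h$, so there are $\lesssim1$ ranges. Fix one, and a node $D=D_k$ created in it.

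Let $\nu$ be the number of points of $D$ in $I^\circ$, and cut $D$ at their median gap $j$. Since $W_j\le Q(y_j)^2\lesssim(rm)^2$, inequalities (5) and (7) give

$$|D|/n\lesssim\lambda(rm)^2/\nu.$$

Either $\nu=|D|$, or $D$ leaves $I^\circ$ and $\nu\ge nrb/8$. In both cases $(|D|/n)^2\lesssim\lambda h\,rm$, because $r$ is bounded and $|D|\le n$. Together with (4), this gives

$$|D|/n\lesssim\min\big(1,\ \lambda\omega,\ \sqrt{\lambda h\,rm}\big).$$

By Lemma 5 with $H'=[-L,L]$, the expected number of gaps of $I$ open at $\lambda$ is $\lesssim1+1/\lambda+(\lambda h)^{-1/2}$. The product of the two bounds is $\lesssim1+\min(1/\lambda,\omega)+\sqrt{rm}$.

*Sparse cells: $rm<4L$.* If $nrb\le16L$, the cell has $\lesssim1$ points and we are done. Otherwise (G2) gives $y_{k+1}-y_k\le4L/(nr)<b/4$. By (8), there are $\lesssim1/(rm)$ ranges.

Fix a range and cut $D_k$ at gap $k$. The two parts contain the clusters of $k$ and $k+1$ at time $\lambda$. By (6), $W_k\lesssim w_{k,k+1}$. Hence (5) and (7) give

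$$|D_k|/n\lesssim\lambda w_{k,k+1}\Big(\frac1{|A|}+\frac1{|B|}\Big)\le h(a_k+a_{k+1}).$$

By Lemma 4 with $H=I^\circ$, the range contributes $\lesssim hnr=rm$ in expectation. All the ranges together contribute $\lesssim1$. ∎

### A.3 Theorem 2: limit law

Since $1/3<\gamma<1$, we can fix $\tau=n^{-c_0}$ with $c_0>0$, and $\eta\in(0,1/4)$, such that for large $n$

$$m^{-1/6}+\sqrt h+nh^2/\sqrt m\le\tau^2,\qquad n^{2\eta}\le m^{1/8}.\tag{9}$$

Write $\mu(x)=m\rho(x)$ and $\mu=\mu(Y_1)$. To a position $x$ we attach the coordinate $u=(x-Y_1)/h$.

#### A.3.1 Gaussian approximation

**Lemma 7.** *For each $n$ there is a copy of $Z$, independent of $Y_1$, such that with probability tending to one, uniformly in $|x|\le L+1$,*

$$Q(x)=2\mu(x)+\sqrt{\mu(x)}\,Z(u)+\mathcal O(\tau\sqrt m),\qquad V(x)=\sqrt{\mu(x)}\,Z'(u)+\mathcal O(\tau\sqrt m),\tag{10}$$

$$W_k=\mu(x)^2+\mu(x)^{3/2}Z(u)+\mathcal O(\tau m^{3/2})\qquad\text{if }y_k\le x\le y_{k+1}.\tag{11}$$

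*Here $y_0=-\infty$ and $y_{n+1}=+\infty$.*

*Proof.* Removing $Y_1$ changes $Q$ and $V$ by at most $1$. By Komlós et al. (1975), the centered counting function of the other points is uniformly within $\mathcal O_P(\log n)$ of $\sqrt{n-1}$ times a Brownian bridge evaluated at $F$. Represent this bridge as

$$\int_{-\infty}^x\sqrt\rho\,d\mathbb B-F(x)\int\sqrt\rho\,d\mathbb B,$$

with $\mathbb B$ independent of $Y_1$. The kernels defining $Q$ and $V$ have total variation at most $4$, so integration by parts transfers the $\mathcal O_P(\log n)$ error. The second term of the bridge contributes $\mathcal O_P(h\sqrt n)$.

In the first term, we replace $\sqrt{\rho(x')}$ by $\sqrt{\rho(x)}$. Since $\sqrt\rho$ is Lipschitz, either kernel times $\sqrt{\rho(x')}-\sqrt{\rho(x)}$ is continuous in $x'$, with derivative at most $Ce^{-|x'-x|/(2h)}$. Integrating by parts against $\mathbb B$, the error is $\lesssim h\sqrt n$ with probability tending to one.

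What remains is the process $Z(u)=h^{-1/2}\int e^{-|x-x'|/h}\,d\mathbb B(x')$ and its derivative. It is independent of $Y_1$ by stationarity. The means of the two sums are $2\mu(x)+\mathcal O(1+nh^3)$ and $\mathcal O(nh^2)$. With (9), this proves (10).

Borell's inequality and a union bound give $|Z|+|Z'|\lesssim1$ on the range considered. Then (11) follows from (2). ∎

#### A.3.2 Early and late ancestors are negligible

Put $t=\lambda\sqrt m/h$ and $\lambda^*=\tau/(nh^2)$.

**Lemma 8.** *For each $\epsilon>0$ there are $0<t_0<t_1$ with the following property. For large $n$, with probability at least $1-\epsilon$, at most $\epsilon\sqrt m$ ancestors of $Y_1$ are created at times with $t\notin[t_0,t_1]$.*

*Proof.* We work on $\mathcal G$, on the event of Lemma 7, and on the event that

$$|Y_1|+|Z'(0)|\le K,\qquad|Z'(u)-Z'(0)|\le K|u|^{1/3},\qquad|Z(u)|\le K(1+|u|)^\eta\quad\text{for all }u.$$

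The probability of this last event does not depend on $n$ and tends to one as $K\to\infty$. Constants may depend on $K$.

*Step 1: diameters.* Let $D$ be the cluster of $Y_1$ at time $\lambda$, with diameter $hU$. By (4) and (10), $U\le Ct(U^{1/3}+\tau)$. Therefore

$$\operatorname{diam}D\le Ch(t^{3/2}+\tau t).\tag{12}$$

We also claim that

$$\operatorname{diam}D\le C(ht^{1/2+\eta}+\lambda nh^2)\qquad\text{if }t\ge1\text{ and }\lambda\le2\lambda^*.\tag{13}$$

We may assume $U\ge1$, so that $|D|\ge cn\min(hU,1)$ by (G2). Cut $D$ in the middle. Then (5), (7) and (11) give

$$|D|^2/n\le C\lambda\big(m^2hU+m^{3/2}U^\eta\big).$$

If $hU\ge1$, this implies $n\lesssim\lambda m^2\le2\tau n$, which is impossible. So $hU<1$, and $U^2\le C(\lambda mU+tU^\eta)$. This proves (13).

In the range of (13) we have $t\le n^2$, and the right side of (13) is $o(1)$ by (9).

*Step 2: times up to $\lambda^*$.* Cover $[-K-1,K+1]$ by finitely many intervals to which Lemma 5 applies. When $\lambda\le h$, we have $\|\hat\beta-y\|_\infty\le\lambda\|v\|_\infty\le1$, so $H'$ can be taken of bounded length. The expected number of open gaps in $[-K-1,K+1]$, on $\mathcal G$, is thus at most $C/\lambda$ for $\lambda\le h$. For $\lambda>h$ it is $\lesssim1+(\lambda h)^{-1/2}$.

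Given the ordered sample, $D_k$ contains $Y_1$ with probability $|D_k|/n$. By (7), this is at most $C\Delta+L/n$ if $\operatorname{diam}D_k\le\Delta$. Take for $\Delta$ the bound (12) or (13) at time $2\lambda$. The expected number of ancestors created in $(\lambda,2\lambda]$, on our event, is then

$$\begin{aligned}
&\le C\sqrt m\,(t^{1/2}+\tau)+CL&&\text{if }\lambda\ge1/n\text{ and }t\le1,\\
&\le C\sqrt m\,t^{\eta-1/2}+Cnh^2&&\text{if }t\ge1\text{ and }\lambda\le h,\\
&\lesssim1+m^{1/4}t^\eta+\sqrt{\tau m}&&\text{if }h<\lambda\le\lambda^*.
\end{aligned}$$

Summing over dyadic ranges outside $[t_0,t_1]$ gives at most $C\sqrt m\,(t_0^{1/2}+t_1^{\eta-1/2})+o(\sqrt m)$. Markov's inequality handles these ancestors once $t_0$ is small and $t_1$ is large.

At $\lambda=1/n$ we have $t=m^{-1/2}$. By (12) and (7), the cluster then has only $o(\sqrt m)$ points, which bounds the number of earlier ancestors.

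*Step 3: times after $\lambda^*$.* By Lemma 6, the cells with $r<\sqrt\tau$ contribute $\lesssim1+\tau^{1/4}\sqrt m+1/\lambda^*$ in expectation. This is $o(\sqrt m)$, since $1/\lambda^*\le\tau\sqrt m$.

We show that the other cells contain only $o_P(\sqrt m)$ gaps open at $\lambda^*$. By Lemma 5, the expected number of those that end a cluster of diameter at most $h$ is $\lesssim1+1/\lambda^*$. The remaining ones are more than $h$ apart. It is therefore enough to count the intervals of a grid of mesh $h$ that contain such a point $y_k$.

Put $s=m^{-1/3}$, $T=s/h$ and $\kappa=(1-\eta)\sqrt{2\log T}$. Note that $n^c\le T\le n$. Divide $[-L-1,L+1]$ into windows of length $s$.

With probability tending to one, every window contains a point where $Z\le-\kappa$. To see this, take $\lfloor T/(3L)\rfloor$ points of a window, spaced by $3L$ in the coordinate $u$. Truncate the integrals defining $Z$ at distance $L$. This changes all these values by $o_P(1)$ and makes them independent. Each truncated value is below $-\kappa-1$ with probability at least $T^{\eta-1}$. So a given window fails with probability at most $\exp(-T^\eta/(4L))$.

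Now let gap $k$ be open at $\lambda^*$, with $x=y_k$ in a cell of level $r\ge\sqrt\tau$. Choose points $x_-<x<x_+$ where $Z\le-\kappa$, at distances between $s$ and $3s$ from $x$. Let $A$ and $B$ index the observations in $(x_-,x]$ and $(x,x_+]$. By (G2), they are nonempty and have at most $Cns$ elements. Put $\chi=|B|/(|A|+|B|)$. Since (5) fails,

$$W_k\le\chi W_{k-|A|}+(1-\chi)W_{k+|B|}+Cns^2/\lambda^*,\tag{14}$$

and $ns^2/\lambda^*=m^{4/3}/\tau\le\tau m^{3/2}$.

We insert (11) in (14). The empirical distribution function satisfies $F_n(x)=\chi F_n(x_-)+(1-\chi)F_n(x_+)$, and $\|F_n-F\|_\infty\lesssim n^{-1/2}$ with probability tending to one. As a function of $F$, the quantity $\rho^2$ has first derivative $2\rho'$ and second derivative $2\rho''/\rho$. Both are $\lesssim1$ in absolute value. So the terms in $\mu^2$ cancel up to an error $\lesssim m^2(s^2+n^{-1/2})\le\tau^2m^{3/2}$. Also $\mu(x_\pm)^{3/2}=\mu(x)^{3/2}+\mathcal O(sm^{3/2})$. We are left with

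$$\mu(x)^{3/2}\big(Z(u)+\kappa\big)\le C\tau m^{3/2}.$$

Since $\mu(x)\ge\sqrt\tau\,m$, this forces $Z(u)\le1-\kappa$.

By Borell's inequality, a given grid interval contains such a point with probability at most $e^{-(\kappa-C)^2/2}\le T^{2\eta-1}$. There are $\lesssim T/s$ grid intervals. The expected count is thus $\lesssim m^{1/3}T^{2\eta}\le m^{11/24}$, which is $o(\sqrt m)$. ∎

#### A.3.3 The cluster at intermediate times

We now write $\lambda=h/(\theta\sqrt\mu)$, so that larger values of $\theta$ are earlier times. Put $u_k=(y_k-Y_1)/h$ and

$$\zeta_k(\theta)=\theta\sqrt\mu\,u_k+v_k .$$

By Lemma 1, the clusters are the level sets of $\operatorname{iso}(\zeta(\theta))$. Let $D^\theta=\{p,\dots,q\}$ be the cluster of $Y_1$, and let $U(\theta)=u_q-u_p$. By (12), $U(\theta)=\mathcal O_P(1)$.

Let $i$ be the rank of $Y_1$, and let $\mathcal W=\{k:|k-i|\le Rm\}$ for a fixed $R$. We can write

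$$F(y_{k+1})-F(y_k)=\frac{E_k}{E_0+\dots+E_n},$$

where the $E_k$ are independent standard exponentials, independent of $i$. Since $h+n^{-1/2}=o(m^{-1/2})$, we have uniformly on $\mathcal W$

$$y_{k+1}-y_k=\frac h\mu E_k\big(1+o_P(m^{-1/2})\big),\qquad u_k=\frac{k-i}\mu+o_P(1).\tag{15}$$

**Lemma 9.** *For $0<\theta''<\theta$, we have $\ell(\theta)-o_P(1)\le U(\theta)\le\ell(\theta'')+o_P(1)$.*

*Proof.* Plot $\mu^{-3/2}(\sum_{j\le k}\zeta_j-\sum_{j\le i}\zeta_j)$ against $(k-i)/\mu$. By (10) and (15), this graph is locally uniformly within $o_P(1)$ of $f_\theta-f_\theta(0)$. It lies above the line through its points of indices $p-1$ and $q$.

The slope of that line and the endpoints $u_p,u_q$ are tight. Take any joint subsequential limit in law of these quantities and $Z$. The law of $Z$ does not depend on $n$, so by Lusin's theorem $\ell(\theta)$ and $\ell(\theta'')$ converge jointly with them.

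In the limit, a line supports $f_\theta$ and touches it at points $u_-\le0\le u_+$. Thus $u_\pm\in\mathcal K_\theta$, and $u_+-u_-\ge\ell(\theta)$.

Suppose that $u_-<u_+$ and that some $u\in[u_-,u_+]$ belongs to $\mathcal K_{\theta''}$. Since $f_\theta-f_{\theta''}$ is strictly convex, the tangent to $f_\theta$ at $u$ supports $f_\theta$ and touches it only at $u$. But this tangent must be the line above, which touches at two points. This contradiction gives $u_+-u_-\le\ell(\theta'')$. ∎

#### A.3.4 The law of the jumps

**Lemma 10.** *Fix $\theta>0$, $R>0$ and $x\ge0$. Let $J_k$ be the jumps of the isotonic fit of $\zeta(\theta)$ restricted to $\mathcal W$. Uniformly over intervals $\mathcal I$ of gaps in $\mathcal W$,*

$$\#\{k\in\mathcal I:J_k>x\}=\tfrac12e^{-x/2}\sum_{k\in\mathcal I}J_k+o_P(\sqrt m).$$

*Proof.* By (2), (10) and (15),

$$\zeta_{k+1}-\zeta_k=E_k\Big(2+m^{-1/2}\varphi_n\big(\tfrac{k-i}m\big)\Big)-2,\tag{16}$$

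where, uniformly on $[-R,R]$,

$$\varphi_n(s)=\rho(Y_1)^{-1/2}\big(\theta+Z(s/\rho(Y_1))\big)+o_P(1).$$

First replace $\varphi_n$ by a deterministic continuous function $\varphi$, and call the resulting jumps $J^\varphi_k$. Condition on $i$. The increments (16) are then independent exponentials shifted by $-2$.

A given partition is the isotonic one exactly when each block has a constant fit and the block means increase. The first condition involves only increments inside blocks. The second says that each increment between blocks exceeds a nonnegative threshold determined by the inside increments, and the excess is the jump. By memorylessness, given the partition, the positive jumps are independent exponentials with means $2+\mathcal O(m^{-1/2})$.

Their sum is at most the range of the sequence, which is $\mathcal O_P(\sqrt m)$. So their number is $\mathcal O_P(\sqrt m)$ too. For a positive jump, the variable $\mathbf 1\{J^\varphi_k>x\}-\frac12e^{-x/2}J^\varphi_k$ has conditional mean $\mathcal O(m^{-1/2})$ and bounded variance. Kolmogorov's maximal inequality gives the lemma for $J^\varphi$.

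Now fix $\epsilon>0$. By tightness, there is a finite family of continuous functions such that, for large $n$ and with probability at least $1-\epsilon$, one of them satisfies $\varphi\le\varphi_n\le\varphi+\epsilon$. By (3), jumps are nondecreasing functions of all the increments. Hence

$$J^\varphi_k\le J_k\le J^{\varphi+\epsilon}_k .$$

By the sup norm bound for isotonic regression,

$$\sum_k(J_k^{\varphi+\epsilon}-J^\varphi_k)\le2\epsilon\,m^{-1/2}\sum_{k\in\mathcal W}E_k=(4R+o_P(1))\,\epsilon\sqrt m .$$

The lemma holds simultaneously for the finitely many comparison sequences. It therefore holds for $J$ with an additional error at most $CR\epsilon\sqrt m$. Let $\epsilon\to0$. ∎

#### A.3.5 Counting the ancestors

Fix $\theta<\theta'=\theta+\sigma$, and let $J_k$ be the jumps at the earlier time $\theta'$. For large $R$, the cluster $D^\theta$ and its two neighboring points lie in $\mathcal W$ with probability close to one. The gaps bounding $D^\theta$ are open at $\theta'$. By (3) they are also open for the restricted fit. So Lemma 10 applies to the true jumps inside $D^\theta$.

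Let $D$ be a node created at a parameter in $[\theta,\theta')$. At its creation, every final block of $D$ has a mean of $\zeta$ at most that of every initial block. The first and last fitted values at $\theta'$ are means of such blocks. Hence

$$\sum_{k\text{ inside }D}J_k\le\sigma\sqrt\mu\,\operatorname{diam}D/h .\tag{17}$$

This is trivially true for leaves and for nodes created earlier.

For $D=D^\theta$, the same sum is at least

$$\zeta_q(\theta')-\zeta_p(\theta')=\sigma\sqrt\mu\,U(\theta)-\big(\zeta_p(\theta)-\zeta_q(\theta)\big).$$

The last entry of a cluster is at most its fitted value, and the first entry is at least its fitted value. Thus $\zeta_{p-1}(\theta)\le\zeta_{q+1}(\theta)$. The subtracted term is therefore at most the sum of two increments (16), which is $\mathcal O_P(\log n)$. We obtain

$$\sum_{k\text{ inside }D^\theta}J_k=\sigma\sqrt\mu\,U(\theta)+o_P(\sqrt m).\tag{18}$$

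Let $N$ be the number of ancestors of $Y_1$ created in $[\theta,\theta')$. The cluster $D^\theta$ is the union of $D^{\theta'}$ and of $N$ siblings, separated by $N$ gaps that are open at $\theta'$. So $N$ is at most the number of positive jumps inside $D^\theta$.

Conversely, every other positive jump inside $D^\theta$ lies inside a sibling. By (17), at most $\sigma\sqrt\mu\,(U(\theta)-U(\theta'))/x$ of those exceed a given $x>0$. Lemma 10 and (18) now give

$$\frac\sigma2e^{-x/2}U(\theta)-\frac\sigma x\big(U(\theta)-U(\theta')\big)-o_P(1)\ \le\ \frac N{\sqrt\mu}\ \le\ \frac\sigma2U(\theta)+o_P(1).$$

Sum these bounds over a grid of mesh $\sigma$ on an interval $[\theta_0,\theta_1]\subset(0,\infty)$. The subtracted differences telescope to at most $\sigma U(\theta_0)/x$. By Lemma 9, the sum of the terms $\sigma U(\theta)$ lies, up to $o_P(1)$, between two Riemann sums of the monotone function $\ell$. Let $n\to\infty$, then $\sigma\to0$, then $x\to0$. The number of ancestors created in $[\theta_0,\theta_1)$ is

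$$\sqrt\mu\,\Big(\frac12\int_{\theta_0}^{\theta_1}\ell(\theta)\,d\theta+o_P(1)\Big).\tag{19}$$

Since $t=1/(\theta\sqrt{\rho(Y_1)})$, Lemma 8 shows that the other ancestors are negligible as $\theta_0\to0$ and $\theta_1\to\infty$. In particular the integrals in (19) are bounded in probability, so $\Lambda<\infty$ almost surely. It follows that

$$d_n/\sqrt m-\sqrt{\rho(Y_1)}\,\Lambda\to0\quad\text{in probability},$$

where $\Lambda$ is built from the copy of $Z$ in Lemma 7 and is independent of $Y_1$.

Finally, if $\Lambda=0$ then $0\in\mathcal K_\theta$ for every $\theta>0$. This gives $Z(u)\ge Z(0)+Z'(0)u$ for all $u$, so $Z$ is bounded below on a half-line. That event has probability zero, because $Z$ is ergodic with Gaussian marginals. ∎
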